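# Testing the number of factors in integrative survival analysis when factors may be weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial likelihood ratio test of the hypothesis that $J$ Cox models depend on at most $r$ common linear combinations of $p$ predictors. Its usual chi-square calibration presumes $r$ strong factors. Uniform guarantees for this calibration have required an asymptotically Kronecker covariance, which here means proportional information matrices. We assume instead that the information matrices are proportional up to an arbitrary fixed factor $\kappa$. With bounded predictors, standard follow-up conditions, and $p$ and $J$ fixed as the sample sizes grow, we prove that the test has asymptotic level $\alpha<1/2$, uniformly over all factor strengths, whenever $\max(p,J)\ge C(\kappa,\alpha)r$. The linear order is sharp for large $\kappa$. For every $L\geq5$ there is a $\kappa$ such that, with $p$ and $J$ between $5r$ and $Lr$, the worst-case size tends to one as $r$ grows along powers of two. We also give an explicit correction, of at most $\kappa r^2$ degrees of freedom, that is valid in all dimensions.

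**Keywords:** Cox proportional hazards model, integrative survival analysis, likelihood ratio test, reduced-rank regression, uniform validity, weak factors.

# 1 Introduction

A pan-cancer survival analysis can reveal that prognosis in many diseases is governed by a few molecular scores. The number of such scores is itself a scientific finding. One score indicates a single axis of risk shared by all cancers, whereas several indicate distinct axes whose importance varies by disease. A claim that several are needed should therefore come with an error guarantee.

Consider $J$ independent populations. A subject from the $j$th population with predictors $x\in\mathbb R^p$ has hazard
$$h_{(j)}(t\mid x)=h_{(j)0}(t)\exp(x^\top b_{(j)}),\qquad j\in[J].\tag{1}$$
The hazards depend on at most $r$ common linear combinations of $x$, called factors, exactly when $B=(b_{(1)},\dots,b_{(J)})$ belongs to $\mathcal C_r=\{B\in\mathbb R^{p\times J}:\operatorname{rank}(B)\le r\}$.

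Molstad and Patra (2023) proposed a sparse, rank-constrained estimator for this model. Using cross-validation, they found six factors across 18 cancer types. Their limit theory treats $B$ as fixed and its rank as known. It therefore does not cover the situation in which the rank is in doubt, namely when some singular values of $B$ are comparable to their standard errors. In that situation the curvature of $\mathcal C_r$ persists in the limit, and the likelihood ratio statistic is no longer chi-square. The classical argument that the chi-square critical value remains conservative needs proportional information matrices. Cancer types differ in their predictor distributions, censoring and coefficients, so this cannot be expected.

We determine, up to a factor depending on the level and on the heterogeneity of the populations, the dimensions in which the classical test is guaranteed to be valid. Under the regularity conditions of Appendix A, it is uniformly valid once either the number of populations or the number of predictors exceeds a constant multiple of $r$. No lower bound on the singular values of $B$ is needed. When both numbers are of order $r$, the test can reject a true hypothesis with probability near one, even under bounded heterogeneity. For that regime we give a corrected test, which yields a lower confidence bound for the number of factors.

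Throughout, $[m]=\{1,\dots,m\}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $(F;G)$ for $F$ stacked above $G$. The upper $\alpha$ quantile of $\chi^2_\nu$ is $c_{\nu,\alpha}$, where $\nu$ need not be an integer. The letter $C$ denotes absolute constants that may change between occurrences.

# 2 Methodology

## 2.1 Test statistics

Let $\mathcal L$ be the sum of the $J$ partial log-likelihoods, based on sample sizes $n_{(1)},\dots,n_{(J)}$. For $r<\min(p,J)$, define
$$\Lambda_r=2\Big\{\sup_{B}\mathcal L(B)-\sup_{B\in\mathcal C_r}\mathcal L(B)\Big\},\qquad k=(p-r)(J-r).$$
The classical test rejects $B\in\mathcal C_r$ when $\Lambda_r>c_{k,\alpha}$.

Let $D_{(j)}=D_{(j)}(b_{(j)})$ be the information per subject in population $j$. We say that the *heterogeneity is at most $\kappa$* if, for some positive definite $D_0$ and positive scalars $w_j$,
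$$D_0\preceq w_jD_{(j)}\preceq\kappa D_0,\qquad j\in[J].\tag{2}$$
This condition ignores sample sizes and any correlation structure common to all populations. The case $\kappa=1$ is that of proportional information matrices.

The corrected test rejects when $\Lambda_r>c_{k+\Delta(\hat\kappa),\alpha}$, where
$$\Delta(\kappa)=\frac{(\sqrt\kappa-1)^2}{\kappa+1}\;r\,\min(p-r,\;J-r,\;\kappa r).\tag{3}$$
To obtain $\hat\kappa$, let $\hat D_{(j)}$ be the observed information per subject from the separate fit to population $j$, and let $\hat D_0$ be the average of these matrices. Then $\hat\kappa$ is the largest condition number among the matrices $\hat D_0^{-1/2}\hat D_{(j)}\hat D_0^{-1/2}$.

## 2.2 Related methods and analyses

The likelihood ratio test of rank goes back to Anderson (1951). Under Kronecker covariance, eigenvalue inequalities show that strong factors are least favorable (Schott, 1984). The corresponding result for weak instruments is due to Guggenberger et al. (2012). Guggenberger et al. (2024) allow a departure from Kronecker structure that vanishes with the sample size, and otherwise use the two-step test of Andrews (2017). These are the closest results to ours.

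For general covariances, Cragg and Donald (1997) studied the minimum distance statistic at fixed parameter values. Lee (2015) reported size distortions under weak identification. Chen and Fang (2019) showed that several rank tests over-reject at lower ranks and proposed bootstrap tests with pointwise size control. Liu (2026) applies a minimum distance rank test to hazard features. Drton (2009) treats likelihood ratios at fixed singular points. The bounds of Andrews and Mikusheva (2016) depend on curvature, which is unbounded on $\mathcal C_r$.

Projection (Dufour and Taamouti, 2005) is always valid, but it uses $k+r\min(p-r,J-r)$ degrees of freedom. The correction (3) is strictly smaller for every finite $\kappa$ when $r\ge1$. We know of no published result that establishes uniform validity of the uncorrected test for general $(p,J,r)$ under a fixed departure from Kronecker structure.

# 3 Asymptotic properties

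We assume conditions (A1)–(A3) of Appendix A. Limits are taken as $\min_jn_{(j)}\to\infty$ with $p$ and $J$ fixed, and the sample sizes may be arbitrarily unbalanced. Let $\mathcal B\subset\mathbb R^{p\times J}$ be compact and let $\mathcal B_r=\mathcal B\cap\mathcal C_r$.

**Theorem 1.** *There is an absolute constant $C_0\geq1$ with the following property. Let $\alpha\in(0,1/2)$ and $1\le r<\min(p,J)$, and suppose that the heterogeneity is at most $\kappa$ at every point of $\mathcal B_r$. If*
$$J\ge C_0\kappa^3\{r+\log(1/\alpha)\}\qquad\text{or}\qquad p\ge C_0\kappa^4\alpha^{-2}J,\tag{4}$$
*and in particular if $\max(p,J)\ge C_0^2\kappa^7\alpha^{-3}r$, then*
$$\limsup\ \sup_{B\in\mathcal B_r}\mathbb P_B(\Lambda_r>c_{k,\alpha})\le\alpha.$$

The bound is attained at any fixed matrix of rank $r$, by Wilks's theorem. It has no remainder term in $p$ or $J$.

The proof compares two effects of estimating the factors. Curvature gives the residual a nonzero mean, which increases the statistic. Rotation of the fitted factor space absorbs some residual noise, which decreases it. Both effects vanish as the factors become strong, so they must be compared in relative terms at every scale. With many populations, independence keeps the first effect small. With many predictors, we achieve this by fitting the factors in decreasing order of strength.

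The next result shows that the linear threshold is necessary, and that its constant must grow with $\kappa$.

**Theorem 2.** *For every $L\ge5$ there is a $\kappa=\kappa(L)$ with the following property. Let $r\to\infty$ along powers of two, with $5r\le p,J\le Lr$. For each $r$ there are populations satisfying (A1)–(A3), and a compact set $\mathcal B$ on which the heterogeneity is at most $\kappa$, such that*
$$\lim_{r\to\infty}\ \liminf_{\min_j n_{(j)}\to\infty}\ \sup_{B\in\mathcal B_r}\mathbb P_B\big(\Lambda_r>k+r^2/20000\big)=1.$$
*Consequently, the asymptotic size of the classical test tends to one at every fixed nominal level.*

The last assertion holds because $c_{k,\alpha}=k+O(r)$. The same reasoning excludes any correction of $o(r^2)$ degrees of freedom. A correction of order $r^2$ is enough.

**Theorem 3.** *For all $0\le r<\min(p,J)$ and $\alpha\in(0,1)$,*
$$\limsup\ \sup_{B\in\mathcal B_r}\mathbb P_B\{\Lambda_r>c_{k+\Delta(\hat\kappa),\alpha}\}\le\alpha.$$
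*Let $\hat r$ be the smallest rank not rejected by this test, with $\hat r=\min(p,J)$ if all are rejected. Then $\liminf\inf_{B\in\mathcal B}\mathbb P_B\{\hat r\le\operatorname{rank}(B)\}\ge1-\alpha$.*

For example, take 20 prespecified predictors, 18 populations and $r=6$. The classical test has 168 degrees of freedom and projection has 240. With $\hat\kappa=4$, the corrected test has 182.4.

# 4 Discussion

For fixed $\alpha$ and large fixed $\kappa$, Theorems 1–3 identify the order in $r$ of both the threshold for validity and the worst-case correction. The constants in Theorems 1 and 2 are large, and the best dependence on $\kappa$ and $\alpha$ remains open. At the dimensions of current pan-cancer studies, the applicable guarantee is Theorem 3.

Our results concern the global constrained maximum, since a local maximum can overstate $\Lambda_r$. They do not cover predictors selected using the same data. The Gaussian inequalities below are nonasymptotic, but we transfer them to the Cox model only for fixed $p$ and $J$.

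# A Proof of Theorem 1

We use the following assumptions for all three theorems.

**(A1)** The populations are independent. Within each, subjects are independent and identically distributed under (1), with censoring independent of survival given the predictors. The baseline hazards and the joint laws of predictors and censoring times do not depend on $B$ or on the sample sizes.

**(A2)** In each population, the predictors are bounded and have nonsingular covariance.

**(A3)** Follow-up ends at $t_0<\infty$, where each cumulative baseline hazard is positive and finite. Given the predictors, the probability that the censoring time is at least $t_0$ is bounded away from zero.

Let $y$ denote the observed time in population $j$, and let $s_l(t)=\mathbb E_b\{1(y\ge t)x^{\otimes l}e^{x^\top b}\}$. These assumptions make
$$D_{(j)}(b)=\int_0^{t_0}\{s_2(t)-s_1(t)s_1(t)^\top/s_0(t)\}\,h_{(j)0}(t)\,dt$$
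continuous and positive definite.

For a positive definite operator $D=\Sigma^{-1}$ on $\mathbb R^{p\times J}$, define
$$\langle A,B\rangle_D=\langle A,DB\rangle,\qquad Q(Y)=\min_{B\in\mathcal C_r}\|Y-B\|_D^2.$$

**Lemma A.1.** *Let the true coefficients $B_n\in\mathcal B_r$ converge to $B_0$. Let $D$ act on column $j$ by $D_{(j)}(b_{0(j)})$, and put $\Theta_n=B_n\operatorname{diag}(n_{(j)}^{1/2})$. Then $\Lambda_r=Q(\Theta_n+Z_n)+o_p(1)$, where $Z_n\to \mathrm N(0,D^{-1})$ in distribution. Moreover, $\hat D_{(j)}\to D_{(j)}(b_{0(j)})$ in probability.*

*Proof.* We follow Andersen and Gill (1982) and Hjort and Pollard (2011), allowing the parameter to move. The normalized score of population $j$ is a martingale with jumps $O(n_{(j)}^{-1/2})$. At each $t$, the empirical versions of $s_0,s_1,s_2$ have variance $O(1/n_{(j)})$, and their means converge to their values under $b_{0(j)}$. By bounded convergence, the predictable variation tends to $D_{(j)}(b_{0(j)})$, so the martingale central limit theorem applies. The normalized observed information differs from the predictable variation by a martingale with variance $O(1/n_{(j)})$. Third derivatives of the partial log-likelihood are $O(n_{(j)})$ by (A2). Hence, uniformly for bounded $H$,
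$$\mathcal L\{B_n+H\operatorname{diag}(n_{(j)}^{-1/2})\}-\mathcal L(B_n)=\langle H,Z_n\rangle_D-\tfrac12\|H\|_D^2+o_p(1).$$
By concavity, the set on which the left side is nonnegative is bounded in probability. Column scaling preserves rank, so the null hypothesis is $H\in\mathcal C_r-\Theta_n$, a set containing zero. Taking the two suprema proves the first claim. The separate fits are consistent by the same argument, and the third derivative bound gives the second claim. ∎

## A.1 The Gaussian problem

Let $Y=\Theta+Z$, where $\Theta\in\mathcal C_r$ and $Z\sim \mathrm N(0,\Sigma)$. Under (2), multiplying column $j$ by $(\kappa/w_j)^{1/2}D_0^{1/2}$ preserves rank and $Q$, and gives
$$I\preceq\Sigma\preceq\kappa I,\qquad\text{so that}\qquad\|B\|_D\le\|B\|_F\le\sqrt\kappa\,\|B\|_D.\tag{5}$$

**Proposition A.2.** *Assume (5), $1\le r<\min(p,J)$ and $\alpha\le1/2$. Then $\mathbb P\{Q(Y)>c_{k,\alpha}\}\le\alpha$ for every $\Theta\in\mathcal C_r$ in each of the following cases:*

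*(a) the columns of $Z$ are independent and $J\ge C_0\kappa^3\{r+\log(1/\alpha)\}$;*

*(b) $J\ge C_0\kappa^4\alpha^{-2}p$, with no independence assumption.*

To deduce Theorem 1, take a sequence attaining the upper limit and pass to a convergent subsequence. For $\alpha'\in(\alpha,1/2)$, condition (4) also holds at $\alpha'$. Apply part (a) to $Y$, or part (b) to $Y^\top$. The maps $z\mapsto Q(\Theta_n+z)^{1/2}$ are all 1-Lipschitz for $\|\cdot\|_D$, and $c_{k,\alpha'}<c_{k,\alpha}$. Lemma A.1 and an almost sure representation of $Z_n\to Z$ therefore bound the upper limit by $\alpha'$. Now let $\alpha'\downarrow\alpha$.

Both parts of the proposition use the following construction. Unless stated otherwise, projections and orthogonality in $\mathbb R^{p\times J}$ refer to $\langle\cdot,\cdot\rangle_D$, for which $Z$ is standard Gaussian. Put $d=p-r$ and rotate the rows so that the last $d$ rows of $\Theta$ vanish. For $X\in\mathbb R^{d\times r}$, and $F\in\mathbb R^{r\times J}$ of rank $r$, define
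$$\mathcal M(X)=\{(G;XG):G\in\mathbb R^{r\times J}\},\qquad\mathcal T(F)=\{(G;X'F):G\in\mathbb R^{r\times J},\ X'\in\mathbb R^{d\times r}\}.$$
Then $\mathcal M(X)\subset\mathcal C_r$, and $\mathcal T(F)$ has codimension $k$. We will construct a $\sigma$-field $\mathcal F$ and $\mathcal F$-measurable matrices $F,E,X$ such that
$$Y=(F+E;\,XF)+Z_0,\qquad Z_0\mid\mathcal F\ \text{ is standard Gaussian on }\mathcal T(F)^\perp.\tag{6}$$
The two effects described in Section 3 are measured by $\mu$ and $\tau$, where
$$\mu=\|(I+XX^\top)^{-1/2}XE\|_F^2,\qquad\zeta=\|(I+XX^\top)^{-1/2}X\|_F^2,\qquad\tau=(J-r)\zeta/\kappa.$$
For large $C_0$, both cases have $J\ge2r$ and $k\ge\max\{2,\log(1/\alpha)\}$. Lemma D.1 then provides a number $h=h(k,\alpha)\in[1/(4k),1]$ such that
$$\mathbb P(Q>c_{k,\alpha}\mid\mathcal F)\le\alpha e^{-h\tau/32}+1(\tau<700\mu)\min(1,35h\mu).\tag{7}$$

Write $P_{\mathcal M(0)}Y=(A;0)$ and $W=Y-(A;0)$. The matrix $A$ is Gaussian with covariance between $I$ and $\kappa I$, so it has rank $r$ almost surely. The matrix $W$ is independent of $A$, is standard Gaussian on $\mathcal M(0)^\perp$, and has covariance at most $\kappa I$.

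We use three standard facts.

- A $\sqrt\kappa$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{x(f-\mathbb Ef)}\le e^{\kappa x^2/2}$.
- The mean of a convex function of a centered Gaussian vector increases with the covariance.
- For $a\le b$, the extreme singular values of a standard Gaussian $a\times b$ matrix have means in $[\sqrt b-\sqrt a,\sqrt b+\sqrt a]$ (Davidson and Szarek, 2001).

## A.2 Proof of Proposition A.2(a)

Condition on $A$, whose columns we denote by $a_j$. Take $F=A$ and write $P_{\mathcal T(A)}W=(E;XA)$. This gives (6).

Let $S_j$ be the lower right $d\times d$ block of the covariance of column $j$, and write its upper right block as $R_jS_j$. By (5), $I\preceq S_j\preceq\kappa I$ and $R_jR_j^\top\preceq R_jS_jR_j^\top\preceq\kappa I$. The elements of $\mathcal M(0)^\perp$ have columns $(R_ju_j;u_j)$ and squared norm $\sum_ju_j^\top S_j^{-1}u_j$. Thus column $j$ of $E$ is $R_jXa_j$, and $\operatorname{vec}(X)$ is centered Gaussian with covariance
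$$\Big(\sum_ja_ja_j^\top\otimes S_j^{-1}\Big)^{-1}\preceq\kappa(AA^\top)^{-1}\otimes I.$$
For a unit vector $u\in\mathbb R^r$, it follows that
$$\mathbb E\|u^\top E\|^2\le\kappa^2\sum_ja_j^\top(AA^\top)^{-1}a_j=\kappa^2r.$$
By (5), $\|u^\top E\|$ is a $\sqrt\kappa$-Lipschitz function of $W$. A $1/2$-net of the sphere with at most $5^r$ points gives
$$\mathbb P\{\|E\|^2>40\kappa^2(r+x)\}\le e^{-x},\qquad x\geq0.\tag{8}$$

Let $v=\mathbb E\|X\|_F^2$ and $\eta=\min\{1,hJ\min(1,v)/\kappa\}$. Since $\mathbb E\|X\|_F^4\le3v^2$, the Paley–Zygmund inequality gives $\|X\|_F^2\ge v/2$ with probability at least $1/12$. On this event,
$$\zeta\ge\frac{\|X\|_F^2}{1+\|X\|_F^2}\ge\frac{\min(1,v)}3,$$
so $h\tau/32\ge\eta/192$. The first term of (7) therefore has mean at most $\alpha(1-\eta/2400)$.

Because $\mu\le\zeta\|E\|^2$, the event $\tau<700\mu$ implies $\|E\|^2>J/(1400\kappa)$. By (8), its probability is at most $e^{-x_0}$, where $x_0=J/(56000\kappa^3)-r$. Also, $\zeta\le\min(r,\|X\|_F^2)$ and (8) give
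$$(\mathbb E\zeta^2)^{1/2}\le2r\min(1,v),\qquad(\mathbb E\|E\|^8)^{1/4}\le C\kappa^2r\le CJ/\kappa.$$
By Hölder's inequality, the second term of (7) has mean at most
$$\min\big\{e^{-x_0},\ 35h(\mathbb E\zeta^2)^{1/2}(\mathbb E\|E\|^8)^{1/4}e^{-x_0/4}\big\}\le Cre^{-x_0/4}\eta.$$
This is at most $\alpha\eta/2400$ when $C_0$ is large enough. ∎

## A.3 Proof of Proposition A.2(b)

Without independence, (8) is unavailable. We instead reveal $W$ in stages and update $F$ between them. The idea of decomposing a Gaussian measure adaptively along a variety comes from Klartag (2018), who used it for complex-analytic sets.

Condition on $A$, and rotate the first $r$ coordinates so that $A=SV^\top$, with $V^\top V=I_r$ and $S=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r)$. This preserves (5). Suppose for now that $\sigma_r^2\ge J/16$, and put $w=\sum_i\sigma_i^{-2}$.

Group the indices by the dyadic interval $[2^b\sigma_r,2^{b+1}\sigma_r)$ containing $\sigma_i$. List the nonempty groups as $I_1,\dots,I_m$, strongest first, and let $s_l$ be the lower endpoint for $I_l$. Then $s_l\ge2^{m-l}\sigma_r$.

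Set $\mathcal H_0=\mathcal M(0)$. At stage $l$, let $G_{l-1}$ be the top $r$ rows of $P_{\mathcal H_{l-1}}W$. Define the rows of $F$ indexed by $I_l$ to be the corresponding rows of $A+G_{l-1}$. With $F_{(l)}$ denoting all rows defined so far, put
$$\mathcal H_l=\{(G;X'F_{(l)}):G,X'\text{ arbitrary}\},\qquad W_l=(P_{\mathcal H_l}-P_{\mathcal H_{l-1}})W.$$
By induction, $F_{(l)}$ is a rational function of $W$ that has full row rank at $W=0$. It therefore has full row rank almost surely.

Let $\mathcal F_l$ be generated by $A,W_1,\dots,W_l$. The space $\mathcal H_l$ is $\mathcal F_{l-1}$-measurable. By induction, $W-P_{\mathcal H_l}W$ is standard Gaussian on $\mathcal H_l^\perp$ given $\mathcal F_l$. In particular, $P_{\mathcal H_l}W=\mathbb E(W\mid\mathcal F_l)$, and given $\mathcal F_{l-1}$ the increment $W_l$ is standard Gaussian on a space of dimension $d|I_l|$. Since $\mathcal H_m=\mathcal T(F)$, we may write $P_{\mathcal H_m}W=(G_m;XF)$. This gives (6) with $E=A+G_m-F$.

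Define $K=S^{-1}(F-A)V$ and $\Xi=XFV$. Then $FV=S(I+K)$, so $X=\Xi(I+K)^{-1}S^{-1}$ when $\|K\|<1$. Let
$$\mathcal E=\{\|K\|\le1/2,\ \ \|\Xi\|\le\sigma_r/2,\ \ \|F_{i,\cdot}\|\le6\sqrt\kappa\,\sigma_i\text{ for all }i\},$$
and put $\theta=hJdw/(13824\kappa^2)$. We need three estimates, all conditional on $A$.

**(R1)** $\mathbb P(\mathcal E^c)\le(r+2)\exp\{-\sigma_r^2/(128\kappa)\}$.

**(R2)** $\mathbb E(\mu1_{\mathcal E})\le C\kappa^2pdw$.

**(R3)** $\mathbb E(e^{-h\tau/32}1_{\mathcal E})\le e^{-\theta}$.

We first show that these suffice. By (R2), $\mathbb E(h\mu1_{\mathcal E})\le\varepsilon\theta$ with $\varepsilon=C\kappa^4p/J$. If $\tau<700\mu$, then either $h\tau/32<\theta/2$ or $h\mu>\theta/44$. Hence (7), (R3) and Markov's inequality give
$$\mathbb P(Q>c_{k,\alpha},\,\mathcal E)\le\alpha e^{-\theta}+\min(35\varepsilon\theta,\ e^{-\theta/2}+44\varepsilon).$$
Put $\theta_0=2\log(8/\alpha)$. For large $C_0$ we have $\varepsilon\le\alpha/(176\theta_0)$. Use the first entry of the minimum when $\theta<\theta_0$, and the second otherwise. In both cases the right side is at most $\alpha-\alpha\min(1,\theta)/4$. Since $h\ge1/(4Jd)$, we also have $\min(1,\theta)\ge1/(C\kappa^2\sigma_r^2)$.

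It remains to average over $A$. In distribution, $A=A_0+G$, with $G$ standard Gaussian and independent of $A_0$. Restricting to $J-r$ directions orthogonal to the rows of $A_0$ shows that
$$\bar\sigma:=\mathbb E\sigma_r\ge\sqrt{J-r}-\sqrt r\ge\sqrt J/2.$$
With probability at least $1-2e^{-\bar\sigma^2/(8\kappa)}$ we have $|\sigma_r-\bar\sigma|\le\bar\sigma/2$, which implies $\sigma_r^2\ge J/16$. Using (R1), we obtain the unconditional bound
$$\mathbb P(Q>c_{k,\alpha})\le\alpha-\frac{\alpha}{C\kappa^2\bar\sigma^2}+(r+4)e^{-\bar\sigma^2/(512\kappa)}.$$
Since $e^{-x}\le2/x^2$, the last term is at most $Cr\kappa^2/(J\bar\sigma^2)$. For large $C_0$, the right side is at most $\alpha$.

**Proof of (R1).** The $p\times r$ Gaussian matrix $WV$ satisfies
$$\mathbb Ee^{x\|WV\|}\le\exp(2x\sqrt{\kappa p}+\kappa x^2/2),\qquad x\ge0.$$
Each $G_lV$, and also $\Xi$, is a conditional expectation of a submatrix of $WV$. Moreover,
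$$\tfrac12\sigma_r\|K\|\le\sum_{l=1}^m2^{l-m-1}\|G_{l-1}V\|,$$
and the weights sum to less than one. By Jensen's inequality, $\|\Xi\|$ and $\sigma_r\|K\|/2$ obey the same exponential bound as $\|WV\|$. For large $C_0$ we have $\sigma_r\ge16\sqrt{\kappa p}$. Each of the two variables then exceeds $\sigma_r/4$ with probability at most $e^{-\sigma_r^2/(128\kappa)}$.

Similarly, $F_{i,\cdot}-A_{i,\cdot}$ is a conditional expectation of $W_{i,\cdot}$. Its norm exceeds $\sqrt{\kappa J}+\sigma_r$ with probability at most $e^{-\sigma_r^2/(2\kappa)}$. Since $\sqrt J\le4\sigma_r$, a union bound completes the proof.

**Proof of (R2).** For $i\in I_l$, row $i$ of $E$ is row $i$ of $W_l+\dots+W_m$. Thus $S^{-1}E=\sum_l\xi_l$, where $\xi_l$ is obtained from the top block of $W_l$ by setting the rows outside $I_1\cup\dots\cup I_l$ to zero and multiplying by $S^{-1}$.

The $\xi_l$ are martingale differences. Because the strongest groups come first, $\|\xi_l\|_F\le\sqrt\kappa\|W_l\|_D/s_l$. Burkholder's inequality in Hilbert space and Minkowski's inequality give
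$$(\mathbb E\|S^{-1}E\|_F^4)^{1/2}\le C\sum_l(\mathbb E\|\xi_l\|_F^4)^{1/2}\le C\kappa d\sum_l|I_l|s_l^{-2}\le C\kappa dw.$$
On $\mathcal E$ we have $\mu\le\|XE\|_F^2\le4\|\Xi\|^2\|S^{-1}E\|_F^2$. Jensen's inequality gives $(\mathbb E\|\Xi\|^4)^{1/2}\le C\kappa p$, and (R2) follows by the Cauchy–Schwarz inequality.

**Proof of (R3).** On $\mathcal E$ we have $\|X\|\le1$, so $\zeta\ge\|X\|_F^2/2$. Hence $h\tau/32\ge\lambda\|X\|_F^2$, where
$$\lambda=hJ/(128\kappa)\le\sigma_r^2/(8\kappa).$$

Write the bottom block of $W_l$ as $X_lF$, with $X_l$ supported on the columns $I_1\cup\dots\cup I_l$. Then $X=\sum_lX_l$. Given $\mathcal F_{l-1}$, the matrix $X_l$ is centered Gaussian, with covariance $\Gamma_l$, say.

Let $\mathcal E_l$ be the event that the first and third conditions defining $\mathcal E$ hold when restricted to the rows $I_1\cup\dots\cup I_l$. These events decrease in $l$ and contain $\mathcal E$, and $\mathcal E_l\in\mathcal F_{l-1}$. On $\mathcal E_l$, the smallest singular value of $F_{(l)}$ is at least $s_l/2$. Thus $\|X_l\|_F\le2\sqrt\kappa\|W_l\|_D/s_l$, and
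$$\|\Gamma_l\|\le\gamma_l:=4\kappa/s_l^2.$$

For $a\in[d]$ and $i\in I_l$, the functional $(G;X'F_{(l)})\mapsto X'_{ai}$ vanishes on $\mathcal H_{l-1}$. The conditional variance of $(X_l)_{ai}$ is therefore its squared dual norm on $\mathcal H_l$. Evaluation at $(0;e_aF_{i,\cdot})$ shows that this is at least $\|F_{i,\cdot}\|^{-2}$. Hence, on $\mathcal E_l$,
$$\operatorname{tr}\Gamma_l\ge\frac{d}{36\kappa}\sum_{i\in I_l}\sigma_i^{-2}.$$

For $\xi\sim \mathrm N(0,\Gamma)$ with $\|\Gamma\|\le\gamma$, and for $u>0$,
$$\mathbb Ee^{-u\|x+\xi\|^2}=\det(I+2u\Gamma)^{-1/2}e^{-ux^\top(I+2u\Gamma)^{-1}x}\le e^{-u'(\|x\|^2+\operatorname{tr}\Gamma)},\qquad\frac1{u'}=\frac1u+2\gamma.$$
Apply this on $\mathcal E_l$ for $l=m,\dots,1$, starting from $u=\lambda$. Since $2\sum_l\gamma_l\le32\kappa/(3\sigma_r^2)\le4/(3\lambda)$, every resulting value of $u$ is at least $\lambda/3$. Therefore
$$\mathbb E(e^{-\lambda\|X\|_F^2}1_{\mathcal E_m})\le e^{-\lambda dw/(108\kappa)}=e^{-\theta}.\qquad∎$$

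# B Proof of Theorem 2

We construct populations whose precise measurements force one block of any tangent perturbation to be nearly the transpose of another. The trace of the product of these blocks is then positive, whereas the rank constraint and further precise measurements force it to be near zero. To obtain a transpose from operations within columns, we use the identity that three controlled-NOT gates form a swap (Nielsen and Chuang, 2000).

## B.1 Construction

Index $r\times r$ matrices by $a,b\in\mathbb F_2^{\log_2r}$. The matrix $H(a,b)=r^{-1/2}(-1)^{a\cdot b}$ is symmetric and orthogonal. Define the isometries
$$\pi_1X(a,b)=X(a+b,b),\qquad\pi_2X(a,b)=X(a,a+b),\qquad\hat\pi X(a,b)=(-1)^{a\cdot b}X(a,b).$$
Both $\pi_1$ and $\hat\pi$ act within columns. Direct substitution gives
$$\hat\pi(XH)=(\pi_2X)H,\qquad\pi_1\pi_2\pi_1X=X^\top.\tag{9}$$

Partition the first $5r$ rows and $3r$ columns of a $p\times J$ matrix into $r\times r$ blocks $B_{il}$, with $0\le i\le4$ and $1\le l\le3$. Put
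$$\mathcal PB=\big(B_{01},\ B_{03}-B_{43},\ B_{21}-\pi_1B_{11},\ B_{32}-\hat\pi B_{22},\ B_{41}-\pi_1B_{31},\ \operatorname{diag}B_{11},\ \operatorname{diag}B_{13}\big),$$
and let $\|B\|_D^2=\|B\|_F^2+\delta^{-2}\|\mathcal PB\|_F^2$. Each coordinate of $\mathcal PB$ involves one column, so $Z\sim \mathrm N(0,D^{-1})$ has independent columns. Also $I\preceq D\preceq(1+4\delta^{-2})I$.

Let $\sigma=K\sqrt r$ and $V_0=(I,H,I,0)\in\mathbb R^{r\times J}$, and set $\Theta=(\sigma V_0;0)$. We will choose $K\ge1$ depending on $L$, then $\delta\le1/4$ depending on $K$ and $L$, and finally let $r\to\infty$. Constants $C_L$ depend only on $L$. All bounds on random quantities below hold with probability tending to one.

Decompose $Z=Z_T+Z_N$ along $\mathcal T=\mathcal T(V_0)$ and its orthogonal complement. Let $\Theta+U$ be a nearest point of $\mathcal C_r$ to $\Theta+Z$. Then $\|U\|_D\le2\|Z\|_D\le3Lr$, and
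$$Q(\Theta+Z)=\|Z_N\|_D^2-2\langle DZ_N,U\rangle+\|Z_T-U\|_D^2.\tag{10}$$
The first term is $\chi_k^2$. We show that the other two satisfy the following bounds.

**(R4)** $|\langle DZ_N,U\rangle|\le C_Lr^2/K$.

**(R5)** $\|Z_T-U\|_D\ge r/100$ when $\delta$ is small enough.

For large $K$, these bounds and (10) give $\mathbb P(Q>k+r^2/20000)\to1$.

To realize this experiment, take unit baseline hazards and censor at time one. Let the predictors in population $j$ be $(1-e^{-1})^{-1/2}D_j^{1/2}\xi$, where $D_j$ is the $j$th block of $D$ and $\xi$ has independent uniform signs. Then $D_{(j)}(0)=D_j$. By continuity, the heterogeneity is at most $\kappa=2(1+4\delta^{-2})$ on a compact neighborhood $\mathcal B$ of zero. Lemma A.1, with $B_n=\Theta\operatorname{diag}(n_{(j)}^{-1/2})$, now proves the theorem.

## B.2 The two estimates

**Proof of (R4).** For fixed $B$, the variance of $\langle DZ_N,B\rangle$ is $\min_{B'\in\mathcal T}\|B-B'\|_D^2$. Choose $B'$ with row blocks $X_iV_0$ for $1\le i\le4$, where
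$$X_1=B_{11},\quad X_2=B_{21},\quad X_3=\pi_2X_2+(B_{32}-\hat\pi B_{22})H,\quad X_4=\pi_1X_3+B_{41}-\pi_1B_{31}.$$
Set $B'_{01}=B_{01}$ and $B'_{03}=B_{03}-B_{43}+X_4$, with all remaining entries zero. By (9), $\mathcal PB'$ and $\mathcal PB$ agree except in their last component. The variance is thus at most
$$C\|B\|_F^2+\delta^{-2}\|\operatorname{diag}(B_{13}-B_{11})\|^2.$$
This is the variance form of a matrix with independent $\mathrm N(0,C)$ entries plus two opposite diagonal Gaussian blocks. Comparison with that matrix gives $\mathbb E\|DZ_N\|\le C\sqrt{Lr}+C\delta^{-1}\sqrt{\log(2r)}$. Since $\delta$ is fixed, concentration gives $\|DZ_N\|\le C_L\sqrt r$.

The matrix $DZ_N$ is Frobenius-orthogonal to $\mathcal T$. In singular vector bases for $\Theta$, it therefore pairs only with the lower right block of $U$. By Lemma D.2, that block has nuclear norm at most $\|U\|_F^2/(\sqrt3\sigma)$. This proves (R4).

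**Proof of (R5).** The matrix
$$\begin{pmatrix}\sigma I+U_{01}&U_{03}-U_{01}\\U_{11}&U_{13}-U_{11}\end{pmatrix}$$
has rank at most $r$, and $\|\mathcal PU\|_F\le3L\delta r$. Apply Lemma D.2 with $\phi=\sqrt\delta$. We obtain a projection $P$ with $\operatorname{rank}(I-P)\le9L^2\delta r/K^2$, and a matrix $R$ with $\|R-I\|\le2\sqrt\delta$, such that
$$\sigma P(U_{13}-U_{11})=PU_{11}R(U_{03}-U_{01}).$$
The diagonal components of $\mathcal P$ give $\sigma|\operatorname{tr}(U_{13}-U_{11})|\le C_LK\delta r^2$. The rank bound gives $\sigma|\operatorname{tr}\{(I-P)(U_{13}-U_{11})\}|\le C_L\sqrt\delta r^2$. Also $\|U_{03}-U_{01}-U_{43}\|_F\le C_L\delta r$. Taking traces yields
$$|\operatorname{tr}(PU_{11}U_{43})|\le C_LK\sqrt\delta\,r^2.\tag{11}$$

Write row blocks 1 to 4 of $Z_T$ as $\hat X_iV_0$. Since $\|\mathcal PZ_T\|_F\le C_L\delta r$, identity (9) gives $\|\hat X_4-\hat X_1^\top\|_F\le C_L\delta r$. The covariance of $Z_T$ is at most $I$, so $\|\hat X_1\|\le3\sqrt r$ and $\|\hat X_1\|_F,\|\hat X_4\|_F\le2r$.

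Each off-diagonal entry of $\hat X_1$ has variance at least $1/13$. Indeed, that variance is $\sup_{B\in\mathcal T}B_{11}(a,b)^2/\|B\|_D^2$. Take the element of $\mathcal T$ with
$$X_1=e_ae_b^\top,\qquad X_2=\pi_1X_1,\qquad X_3=\pi_2X_2,\qquad B_{03}=X_4=\pi_1X_3,$$
and all remaining entries zero. It has $\mathcal PB=0$ and $\|B\|_F^2=13$.

Since $\operatorname{var}\|\hat X_1\|_F^2\le2r^2$, it follows that $\|\hat X_1\|_F^2\ge r^2/14$. Therefore
$$\operatorname{tr}(P\hat X_1\hat X_4)\ge\|\hat X_1\|_F^2-\operatorname{rank}(I-P)\|\hat X_1\|^2-C_L\delta r^2\ge r^2/14-C_L\delta r^2.$$
For small $\delta$, this trace exceeds the one in (11) by at least $r^2/20$. If $\|Z_T-U\|_F\le r/100$, the two traces would differ by at most $(r/100)(4r+r/100)<r^2/20$. This contradiction proves (R5), because here $\|\cdot\|_D\ge\|\cdot\|_F$. ∎

# C Proof of Theorem 3

We show that $Q(Y)$ is stochastically at most $\chi^2_{k+\Delta(\kappa)}$ when (5) holds and the columns are independent. The case $r=0$ is immediate.

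Given a point of $\mathcal C_r$, choose $r$-dimensional spaces $\mathcal U$ and $\mathcal V$ containing its column and row spaces. The point lies in both $\mathcal M=\mathcal U\otimes\mathbb R^J$ and $\mathcal N=\mathbb R^p\otimes\mathcal V$, which are linear subspaces of $\mathcal C_r$. Their intersection is $\mathcal U\otimes\mathcal V$. They have $q=r\min(p-r,J-r)$ nonzero principal angles $\phi_i$, and
$$\|P_{\mathcal M}-P_{\mathcal N}\|_*=r|p-J|+2\sum_i\sin\phi_i.$$
By Lemma D.3, it suffices to prove that $\sum_i(1-\sin\phi_i)\le\Delta(\kappa)$.

Let $\mathcal N_0=\mathcal U^\perp\otimes\mathcal V$, using the Euclidean complement of $\mathcal U$. Removing the projection on $\mathcal M\cap\mathcal N$ maps $\mathcal N_0$ bijectively onto $\mathcal N\ominus(\mathcal M\cap\mathcal N)$. This map preserves distance to $\mathcal M$ and does not increase norms. By the Courant–Fischer theorem, the ordered values $\cos^2\phi_i$ are at most the ordered eigenvalues of the form $\|P_{\mathcal M}x\|_D^2$ on $\mathcal N_0$.

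Wielandt's inequality states that $|\langle x,y\rangle_D|\le\rho\|x\|_D\|y\|_D$ whenever $\langle x,y\rangle=0$, where $\rho=(\kappa-1)/(\kappa+1)$. Each of these eigenvalues is therefore at most $\rho^2$.

Their sum is $\mathbb E\|P_{\mathcal M}\xi\|_D^2$, where $\xi$ is standard Gaussian on $\mathcal N_0$. By (5), column $j$ of $\xi$ has covariance at most $\kappa\ell_jI$ on $\mathcal U^\perp$, where $\ell_j=\|P_{\mathcal V}e_j\|^2$ and $\sum_j\ell_j=r$. The projection $P_{\mathcal M}$ acts within columns. On each column it has rank $r$, and it maps $x\in\mathcal U^\perp$ to a vector of $D$-norm at most $\rho\|x\|$. The sum is thus at most $\kappa\rho^2r^2$. Consequently,
$$\sum_i(1-\sin\phi_i)=\sum_i\frac{\cos^2\phi_i}{1+\sin\phi_i}\le\frac{\rho^2\min(q,\kappa r^2)}{1+\sqrt{1-\rho^2}}=\Delta(\kappa).$$

Along any sequence as in Lemma A.1, $\hat\kappa$ converges in probability to a value for which (2) holds at $B_0$. The argument following Proposition A.2, with continuity of chi-square quantiles, gives the first claim. The second follows because $\hat r>\operatorname{rank}(B)$ requires rejection at the true rank. ∎

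# D Auxiliary lemmas

**Lemma D.1.** *Assume (5), (6), $\alpha\le1/2$ and $k\ge\max\{2,\log(1/\alpha)\}$. Then (7) holds for some $h=h(k,\alpha)\in[1/(4k),1]$.*

*Proof.* Write $c=c_{k,\alpha}$ and $t=\sqrt c$. The median of $\chi^2_k$ exceeds $k-2/3$ (Chen and Rubin, 1986). Also $\mathbb P(\chi_k^2>k+2\sqrt{kx}+2x)\le e^{-x}$ (Laurent and Massart, 2000). Hence $k/2\le c\le5k$.

Let $h$ be twice the hazard rate of $\chi^2_k$ at $c$. This hazard rate is nondecreasing and at most $1/2$, and its integral over $[0,c]$ is at least $\log2$. Thus $1/(4k)\le h\le1$.

Condition on $\mathcal F$ and write $Z_0=R\omega$, where $R^2\sim\chi_k^2$ and $\omega$ is independent and uniform on the unit sphere of $\mathcal T(F)^\perp$. The survival function of $R$ is log-concave, with hazard rate $ht$ at $t$. Therefore
$$\mathbb P(R>t+x)\le\alpha e^{-htx},\qquad x\in\mathbb R.\tag{12}$$

Let $\Pi$ project onto $\mathcal M(X)^\perp$, and put $z=\Pi(F+E;XF)=\Pi(0;-XE)$. The squared Euclidean distance from $(0;-XE)$ to $\mathcal M(X)$ is $\mu$, so $\|z\|_D^2\le\mu$. Set
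$$\beta=\langle z,\omega\rangle_D,\qquad g=\|(I-\Pi)\omega\|_D^2,\qquad s=1-g/2\in[1/2,1].$$
Since $\mathcal M(X)\subset\mathcal C_r$,
$$Q\le\|\Pi Y\|_D^2\le\mu+2R\beta+(1-g)R^2\le\mu+s(R+\beta/s)^2.$$

Suppose that $\mu\le k/6$, so that $\mu\le c/3$. Then $|\beta|/s\le\{(c-\mu)/s\}^{1/2}$, and $Q>c$ implies
$$R>\{(c-\mu)/s\}^{1/2}-\beta/s\ge t-\mu/t+tg/6-\beta/s.$$
Here we used $(1-\mu/c)^{1/2}\ge1-\mu/c\ge2/3$ and $s^{-1/2}\ge1+g/4$. As functions of $\omega$, $g$ is even and $\beta$ is odd. By (12), symmetrization and the Cauchy–Schwarz inequality,
$$\mathbb P(Q>c\mid\mathcal F)\le\alpha e^{h\mu}\,(\mathbb Ee^{-hcg/3})^{1/2}\,\{\mathbb E\cosh(4ht\beta)\}^{1/2}.$$

The even moments of a coordinate of $\omega$ are at most those of $\mathrm N(0,1/k)$. The last factor is thus at most $e^{4h^2c\mu/k}\le e^{20h\mu}$.

Let $g_i\in[0,1]$ be the eigenvalues of the quadratic form $g$. By Jensen's inequality,
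$$\mathbb Ee^{-hcg/3}\le\mathbb Ee^{-hkg/6}\le\mathbb Ee^{-hR^2g/6}=\prod_i(1+hg_i/3)^{-1/2}\le e^{-h\sum_ig_i/8}.$$

To bound $\sum_ig_i$, take Frobenius-orthonormal bases $(N_a)$ of $\{(0;N):NF^\top=0\}$ and $(B_b)$ of $\mathcal M(X)$. The matrices $\kappa^{-1/2}\Sigma N_a$ lie in $\mathcal T(F)^\perp$. By (5), both this system and $(B_b)$ have $D$-Gram matrices at most $I$. Hence
$$\sum_ig_i=\operatorname{tr}(P_{\mathcal T(F)^\perp}P_{\mathcal M(X)})\ge\kappa^{-1}\sum_{a,b}\langle N_a,B_b\rangle^2=\kappa^{-1}(J-r)\zeta=\tau.$$
We have shown that $\mathbb P(Q>c\mid\mathcal F)\le\alpha e^{h(21\mu-\tau/16)}$ when $\mu\le k/6$.

If $\tau\ge700\mu$, then $\mu\le k/6$ because $\tau\le k$, and this bound is at most $\alpha e^{-h\tau/32}$. In all cases the probability is at most $\alpha+24h\mu$. This is trivial when $24h\mu\ge1$, and otherwise $\mu\le k/6$ and the bound applies. When $\tau<700\mu$, we have $\alpha\le\alpha e^{-h\tau/32}+11h\mu$, which completes the proof of (7). ∎

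**Lemma D.2.** *Suppose that $\begin{pmatrix}\sigma I_r+U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}$ has rank at most $r$, where $\sigma>0$, and let $\phi\in(0,1/2]$. There are a matrix $E$ with $\|E\|\le\phi\sigma$, and a Euclidean orthogonal projection $P$ with $\operatorname{rank}(I-P)\le\|U_{11}\|_F^2/(\phi\sigma)^2$, such that*
$$PU_{22}=PU_{21}(\sigma I+E)^{-1}U_{12}.$$
*Moreover, $\|U_{22}\|_*\le\|U\|_F^2/\sigma$.*

*Proof.* Obtain $E$ by deleting the singular values of $U_{11}$ that exceed $\phi\sigma$. Their number $m$ is at most $\|U_{11}\|_F^2/(\phi\sigma)^2$. Replacing $U_{11}$ by $E$ gives a matrix of rank at most $r+m$, so its Schur complement has rank at most $m$. Let $P$ project onto the orthogonal complement of the column space of this Schur complement.

With $\phi=1/2$,
$$\|U_{22}\|_*\le\|PU_{22}\|_*+\sqrt m\,\|U_{22}\|_F\le\frac2\sigma\big(\|U_{21}\|_F\|U_{12}\|_F+\|U_{11}\|_F\|U_{22}\|_F\big)\le\frac{\|U\|_F^2}\sigma.\qquad∎$$

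The last lemma combines the classical comparison of a distance process with a Bessel process (see Thompson, 2016) and the trace bound of Helstrom (1976).

**Lemma D.3.** *Let $\mathcal C\subset\mathbb R^N$ be closed and let $\nu>0$. Suppose that every point of $\mathcal C$ lies in two linear subspaces $\mathcal M,\mathcal N\subset\mathcal C$ with*
$$N-\tfrac12\big(\dim\mathcal M+\dim\mathcal N+\|P_{\mathcal M}-P_{\mathcal N}\|_*\big)\le\nu.$$
*If $\theta\in\mathcal C$ and $Z$ is standard Gaussian, then $\operatorname{dist}^2(\theta+Z,\mathcal C)$ is stochastically at most $\chi^2_\nu$.*

*Proof.* Put $Q=\operatorname{dist}^2(\cdot,\mathcal C)$. The function $\|y\|^2-Q(y)$ is convex. Hence $Q$ has a second-order expansion almost everywhere, and the singular part of its distributional Hessian is negative semidefinite. Also $\|\nabla Q\|^2=4Q$ almost everywhere.

At a point $y$ with such an expansion, take $\mathcal M$ and $\mathcal N$ through a nearest point of $\mathcal C$. The squared distance to either subspace majorizes $Q$ and equals it at $y$. Thus $\nabla^2Q/2$ is at most both $I-P_{\mathcal M}$ and $I-P_{\mathcal N}$. Use the first bound on the positive eigenspace of $P_{\mathcal M}-P_{\mathcal N}$, and the second on its complement. This gives
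$$\tfrac12\operatorname{tr}\nabla^2Q\le N-\dim\mathcal N-\operatorname{tr}(P_{\mathcal M}-P_{\mathcal N})_+\le\nu.$$
It follows that $-\int\nabla Q\cdot\nabla\psi\le2\nu\int\psi$ for every nonnegative, locally Lipschitz $\psi$ that has Gaussian decay together with its gradient.

Fix $c>0$. Let $u(x,s)$ be the probability that a noncentral $\chi^2_\nu$ variable with noncentrality $x/s$ exceeds $c/s$. Then $u_x\ge0$ and $u_s=2xu_{xx}+\nu u_x$, the backward equation of the squared Bessel process. Let $\varphi_t$ be the $\mathrm N(\theta,tI)$ density, and put $f(t)=\int u(Q,1-t)\varphi_t$. Integration by parts gives, for $0<t<1$,
$$f'(t)=\int(-u_s+2Qu_{xx})\varphi_t-\frac12\int\nabla Q\cdot\nabla(u_x\varphi_t)\le\int(-u_s+2Qu_{xx}+\nu u_x)\varphi_t=0.$$
By Fatou's lemma,
$$\mathbb P\{Q(\theta+Z)>c\}\le\liminf_{t\uparrow1}f(t)\le f(0+)=\mathbb P(\chi^2_\nu>c).\qquad∎$$
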